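# TRIO: A Rank Audit for Black-Box LLM APIs with No Blind Spots

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank audits of large language model (LLM) APIs reduce each block of completions to a scalar score, rank the target's score among reference scores, and test the pooled ranks for uniformity. Unequal models can pass such an audit, because the score, the finite reference sample, and the pooling over probes can each hide a difference. We ask whether one score, fixed without knowledge of either endpoint, can prevent all three failures. It can. We introduce **T**hree-valued **R**andomized **I**dentification of the **O**dd one out (TRIO), a score of two completions. Under TRIO, a target that differs from the reference in any way ranks above two reference scores with probability strictly greater than 1/3. The excess lies between 1/32 and 1/24 of a squared maximum mean discrepancy, so it cannot cancel across probes. We prove that a score without blind spots exists exactly when there are at least two completions per block and two reference blocks, and that it must be randomized. We also determine which rank statistics can be made to increase under every alternative: exactly those whose Bernstein polynomial is not concave.

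## 1 Introduction

A user of a hosted LLM usually sees only generated text and must decide from it whether the advertised model is being served (Gao et al., 2025). Rank audits offer an exactly calibrated way to do so. RUT (Zhu et al., 2026) ranks the score of one target completion among reference scores. SCORE (Anonymous, 2027) instead scores a block of repeated completions with a map that uses no information about either model. Both test the pooled ranks for uniformity.

Equal models give uniform ranks, but the converse can fail. Appendix G of the SCORE paper identifies three causes. Different response laws may have the same score law. A rank among $m$ references records only $m$ moments of the target's reference quantile. Deviations at different probes may cancel. Its consistency theorem therefore covers only alternatives that are assumed to produce nonuniform ranks.

A guarantee that uniform ranks imply equality should meet three requirements. The score should be *fixed* without knowledge of the endpoints. The number of references should be *finite* and chosen in advance. The implication should hold for ranks *pooled* over probes. Each earlier guarantee in Table 1 meets one requirement.

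Table 1: Results showing that uniform ranks imply equality. ✗ marks a requirement that the result does not cover.

| Score | Fixed | Finite | Pooled |
|---|---|---|---|
| TRIO (this paper) | ✓ | ✓ | ✓ |
| Injective score (Saad et al., 2019, Thm. 3.1; Zhu et al., 2026) | ✓ | ✗ | ✗ |
| Order fitted to the pair (Saad et al., 2019, Thm. 3.6) | ✗ | ✓ | ✗ |
| True density ratio (Modrák et al., 2023, Thm. 6) | ✗ | ✗ | ✓ |

These earlier results score single observations, so the rank law is linear in the target distribution. The blocks used by SCORE make it a polynomial of higher degree. We show that this freedom suffices to meet all three requirements while keeping the same rank and the same uniformity test.

We make three contributions:

- **An explicit score with no blind spot.** TRIO takes three values and uses two completions per block. It makes the rank audit consistent against every alternative.
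- **A characterization of rank statistics.** A weighted rank count can be made to increase under every alternative if and only if its Bernstein polynomial is not concave. For each $m\ge2$, one score turns every alternative into a mean-preserving spread of the uniform rank.
- **The exact resources required.** Two completions, two references, and randomization are each necessary and are jointly sufficient. Every deterministic score misses some pair of models with disjoint outputs, whatever the block size and reference count.

## 2 Related Work

**Identification from ranks.** Hamill (2001) shows that opposing forecast errors can produce a flat rank histogram. Saad et al. (2019) prove that two distinct discrete laws give a nonuniform randomized rank for all large $m$, with a threshold that depends on the pair. They obtain $m=1$ with an order that depends on the pair. Modrák et al. (2023) prevent cancellation in simulation-based calibration by using the true density ratio and exact quantiles. Zhang et al. (2026) study compensation across prompts in LLM audits and detect it by aggregating prompt-level residuals with hidden random weights. TRIO also uses hidden randomness, but places it inside the score and leaves the pooling unchanged.

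**Tests with repeated samples.** Two samples per distribution are known to suffice when a statistic may compare individual samples across endpoints. Lehmann (1951) obtains a consistent test from the joint order of two observations from each population. Maximum mean discrepancy (MMD) tests use kernel comparisons (Gretton et al., 2012; Gao et al., 2025), and Cha et al. (2026) apply them prompt by prompt. Frongillo et al. (2022) characterize sample-based proper losses as polynomials and show that one model sample is insufficient. Aliakbarpour and Silwal (2020) and Cha et al. (2026) discuss the same obstruction for heterogeneous sources. Consistent output-only tests therefore already exist, and the need for two completions is known in substance. Our question is whether identification survives when each block is first reduced, on its own, to one number, and only the target's rank is kept.

## 3 Problem Formulation

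**Models.** Probes and responses range over countably infinite sets $\mathcal X$ and $\mathcal Y$. Probes are drawn from a distribution $\xi$. At probe $x$, the reference and target endpoints have response laws $P_x$ and $Q_x$. We treat a probe as one prompt. For a probe with several prompts, our constructions apply to the vector containing one completion of each.

**Scores and ranks.** A block consists of $K$ independent completions from one endpoint. Its score is

$$S=f_x(Y_1,\dots,Y_K;\omega,V)\in\mathbb R. \tag{1}$$

The measurable map $f_x$ is fixed in advance. The *shared seed* $\omega$ is drawn afresh for each probe and is common to that probe's blocks. The *private noise* $V$ is drawn afresh for each block. Neither is sent to an endpoint. A score is *deterministic* if it uses neither.

Each probe yields one target score and $m$ reference scores. Let $N\in\{0,\dots,m\}$ count the reference scores below the target, with tied scores ordered uniformly at random. As in SCORE, the final test uses $R=(N+U)/(m+1)$, where $U$ is independent and uniform on $[0,1]$.

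**Hypotheses and objective.** The null hypothesis $H_0$ states that $P_x=Q_x$ whenever $\xi(x)>0$. A *blind spot* is a choice of $\xi,(P_x),(Q_x)$ that violates $H_0$ but makes $N$ exactly uniform after averaging over the probe. A score is *complete* if it has no blind spot. We seek the pairs $(K,m)$ that admit a complete score.

## 4 Method

Section 4.1 maps responses to random signs, and Section 4.2 orders pairs of signs. Appendix A lists the full procedure.

### 4.1 Random Sign Features

A *sign feature* is a random map $h:\mathcal Y\to\{-1,1\}$ such that $h$ and $-h$ have the same law. Write $Ph$ for the mean of $h$ under $P$, and set

$$d^2(P,Q):=\mathbb E_h(Ph-Qh)^2,\qquad D:=\sum_x\xi(x)\,d^2(P_x,Q_x). \tag{2}$$

Thus $d$ is the MMD for the kernel $\mathbb E[h(y)h(y')]$. The feature is *separating* if $d(P,Q)>0$ whenever $P\ne Q$.

Our default assigns an independent fair sign to each distinct response. This gives $d(P,Q)=\|P-Q\|_2$, so the default is separating. A random hyperplane applied to a text embedding gives a semantic feature (Charikar, 2002). Any mixture that selects the default with positive probability is separating.

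### 4.2 The Three-Valued Score

TRIO uses $h$ as its shared seed and assigns

$$f_h(y_1,y_2):=\begin{cases}\phantom{-}1,&h(y_1)=1,\\ \phantom{-}0,&h(y_1)=-1,\ h(y_2)=-1,\\ -1,&h(y_1)=-1,\ h(y_2)=1.\end{cases} \tag{3}$$

For $m\ge2$, define

$$T:=\frac{N(N-1)}{m(m-1)}. \tag{4}$$

This is the fraction of reference pairs that the target outranks. When $m=2$, it indicates that the target ranks highest. Its null mean is $1/3$.

For fixed $h$, a change in the target has a linear and a quadratic effect on $\mathbb ET$. The order in Eq. (3) makes the linear effects of $h$ and $-h$ exact opposites at every reference law. Only the positive quadratic effect remains.

For example, let the responses be heads and tails, with opposite signs, and take $m=2$. An always-heads target ranks above two fair-coin references with probability $35/96$. A fair-coin target ranks above two always-heads references with probability $3/8$. Both exceed $1/3$.

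**Query complexity.** Each probe uses 2 target completions and $2m$ reference completions. Signs need to be drawn only for the responses that occur.

## 5 Guarantees

We consider arbitrary substitutions, adaptive providers, other rank statistics, and minimal designs. Appendix B gives the formal statements and proofs.

### 5.1 Auditing Arbitrary Substitutions

For all endpoints and every $m\ge2$, TRIO satisfies

$$\frac{D}{32}\le\mathbb ET-\frac13\le\frac{D}{24} \tag{5}$$

(Theorem B.3). With a separating feature, the pooled rank is therefore uniform if and only if $H_0$ holds. The Cramér–von Mises test used by SCORE becomes consistent against every alternative (Corollary B.4).

### 5.2 Auditing Adaptive Providers

The lower bound in Eq. (5) holds at each probe separately. A provider therefore cannot offset a deviation at one probe by deviating at another. The sum of the statistics $T$ retains validity and a power guarantee when the reference drifts and the provider changes its policy between probes (Corollary B.5).

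### 5.3 Auditing with Other Rank Statistics

A weight vector $v=(v_0,\dots,v_m)$ has null mean $\bar v=\sum_jv_j/(m+1)$ and Bernstein polynomial

$$p_v(u):=\sum_{j=0}^m v_j\binom mj u^j(1-u)^{m-j}. \tag{6}$$

Some score satisfies $\mathbb Ev_N>\bar v$ for all $P\ne Q$ if and only if $p_v$ is not concave on $[0,1]$. Blocks of size two always suffice (Theorem B.8). Table 2 lists consequences.

Table 2: Can a fixed score move the quantity strictly in one direction under every alternative?

| Quantity | Always up | Always down |
|---|---|---|
| Mean rank | ✗ | ✗ |
| Probability of the highest rank, $m\ge2$ | ✓ | ✗ |
| Probability of the middle rank, $m=2$ | ✗ | ✓ |
| Probability of a given interior rank, $m\ge3$ | ✓ | ✓ |

### 5.4 Auditing with Minimal Resources

A complete score exists if and only if $K\ge2$ and $m\ge2$. No deterministic score is complete, whereas either a shared seed or private noise alone is enough (Theorem B.11).

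## 6 Conclusion

The three losses of information in a rank audit can be avoided together by the choice of score. With two completions per block, two reference blocks, and a random sign feature, a flat rank distribution is equivalent to model equality. No smaller design has this property.

**Limitations and Future Work** Our results are theoretical, and we claim no empirical power advantage over SCORE or MMD. The guaranteed signal is quadratic. At substitution rate $\rho$, our sufficient probe count scales as $\rho^{-4}$, whereas a score with a nonvanishing first-order effect achieves $\rho^{-2}$ against that particular alternative. TRIO also repeats each prompt and requires independent completions within a probe. The best constant in Eq. (5) remains open. So does the existence of a single score that satisfies Theorem B.7 for all $m$ at once.

## A Algorithm

**Algorithm 1: TRIO audit**

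**Input:** probe distribution $\xi$; a sign feature; $n$; $m\ge2$; level $\alpha$; simulation count $B$ with $(B+1)^{-1}\le\alpha$.

1. For each $i=1,\dots,n$, draw a probe $X_i\sim\xi$ and a fresh feature $h_i$.
2. Collect one target pair and $m$ reference pairs of completions at $X_i$.
3. Score every pair with $f_{h_i}$ and compute the randomized rank $R_i$.
4. Compute $\mathrm{CvM}=n\int_0^1(\widehat H_n(u)-u)^2\,du$, where $\widehat H_n$ is the empirical CDF of the ranks.
5. Compute the same statistic for $B$ independent uniform samples of size $n$. Let $B_+$ count those at least as large as the observed value.
6. Reject $H_0$ if $(1+B_+)/(B+1)\le\alpha$.

## B Theoretical Analysis of TRIO

We first study one probe with reference law $P$ and target law $Q$. Let $r(P,Q)$ denote the law of $N$, viewed as a point of the $m$-dimensional simplex.

**Assumption B.1** (Independent sampling)**.** Probes are i.i.d. Given the probes, all completions, seeds, noise variables, and rank randomizers are independent.

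To break ties, give each score an independent uniform mark and order the marked scores lexicographically. Given the seed, let $F$ be the reference-score CDF. For the target score $S$ with mark $Z$, define

$$W:=F(S-)+Z\,[F(S)-F(S-)]. \tag{7}$$

The following facts are standard; compare Saad et al. (2019) and Appendix G of the SCORE paper.

**Lemma B.2** (Quantile representation)**.** *For every score:*

1. *$\mathbb Ev_N=\mathbb Ep_v(W)$ and $\bar v=\int_0^1p_v$. Every polynomial of degree at most $m$ equals some $p_v$.*
2. *If $P=Q$, then $W$ and $N$ are uniform given the seed.*
3. *$\mathbb E_{P,Q}W+\mathbb E_{Q,P}W=1$.*

*Proof.* Given the seed, $S$, and $Z$, each reference lies below the target independently with probability $W$. Hence $N$ is conditionally $\mathrm{Binomial}(m,W)$. The Bernstein polynomials form a basis, and each integrates to $1/(m+1)$. This proves part 1. Part 2 follows from the randomized probability integral transform and part 1. Finally, $\mathbb E_{P,Q}W$ is the probability that a $Q$-block outranks a $P$-block, which proves part 3. □

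Under $H_0$, the observed and simulated statistics in Algorithm 1 are therefore exchangeable, and the test has level $\alpha$.

### B.1 Completeness of the Three-Valued Score

**Theorem B.3** (The odd one out tends to win)**.** *Let $m\ge2$, $a=(1+Ph)/2$, and $\delta=(Qh-Ph)/2$. The score in Eq. (3) satisfies*

$$\mathbb ET=\mathbb EW^2=\frac13+\frac16\,\mathbb E_h\big[(1-a+a^2)\,\delta^2\big]. \tag{8}$$

*Consequently Eq. (5) holds, and TRIO is complete for every separating feature.*

*Proof.* The second factorial moment of the binomial law gives $\mathbb ET=\mathbb EW^2$. Fix $h$ and put $b=1-a$. Given the target score, $W$ is uniform on the following interval, which may be a single point.

| Score | Reference mass | Target mass minus reference mass | Interval | $3\,\mathbb E[W^2\mid S,h]$ |
|---|---|---|---|---|
| $-1$ | $ab$ | $(b-a)\delta-\delta^2$ | $[0,ab]$ | $a^2b^2$ |
| $0$ | $b^2$ | $-2b\delta+\delta^2$ | $[ab,b]$ | $b^2(1+a+a^2)$ |
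| $1$ | $a$ | $\delta$ | $[b,1]$ | $1+b+b^2$ |

At $\delta=0$, Lemma B.2 gives $3\mathbb E[W^2\mid h]=1$. The coefficient of $\delta^2$ is $b^2(1+a)$. Using $a+b=1$, the coefficient of $\delta$ is

$$(b-a)a^2b^2-2b^3(1+a+a^2)+1+b+b^2=1+b-2b^3+b^4=1+ab+a^2b^2.$$

Thus

$$3\,\mathbb E[W^2\mid h]=1+(1+ab+a^2b^2)\,\delta+b^2(1+a)\,\delta^2. \tag{9}$$

Replacing $h$ by $-h$ exchanges $a$ and $b$ and negates $\delta$. In the average of the two cases, the linear terms cancel. The quadratic coefficient becomes

$$\tfrac12\big[b^2(1+a)+a^2(1+b)\big]=\tfrac12(1-ab).$$

This proves Eq. (8). Since $3/4\le1-ab\le1$ and $\mathbb E_h\delta^2=d^2(P,Q)/4$, averaging over probes gives Eq. (5). For a separating feature, $D>0$ whenever $H_0$ fails. □

The lower constant is within a factor $4/3$ of the best constant valid for all features, even among scores with larger blocks. Take point masses on two responses that always receive opposite signs, so that $d^2=4$. For any score, $\mathbb EW^2\le\mathbb EW$. By Lemma B.2, one ordering of the pair has $\mathbb ET-1/3\le1/6=d^2/24$.

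### B.2 Power Against All Alternatives

Let $H$ be the CDF of the pooled rank $R$, and set $\Delta_m^2=\int_0^1(H(u)-u)^2\,du$. The SCORE paper calls an alternative detectable when $\Delta_m>0$.

**Corollary B.4** (Consistency)**.** *For every $m\ge2$, TRIO satisfies $\Delta_m\ge D/96$. With a separating feature, the power of Algorithm 1 tends to one as $n\to\infty$ under every alternative.*

*Proof.* Put $e_j=\Pr(N<j)-j/(m+1)$, so that $e_0=e_{m+1}=0$. Summation by parts gives

$$g:=\mathbb ET-\frac13=-\sum_{j=1}^m\frac{2(j-1)}{m(m-1)}\,e_j.$$

The weights in this sum add to one and lie in $[0,2/m]$. Cauchy–Schwarz gives $g^2\le(2/m)\sum_je_j^2$. The function $H(u)-u$ interpolates the $e_j$ linearly, so

$$\Delta_m^2=\sum_{j=0}^m\frac{e_j^2+e_je_{j+1}+e_{j+1}^2}{3(m+1)}\ge\frac{\sum_je_j^2}{3(m+1)}\ge\frac{mg^2}{6(m+1)}\ge\frac{g^2}9.$$

Eq. (5) now gives the bound. The rest follows the proof of SCORE's Theorem G.5. By Glivenko–Cantelli, $\mathrm{CvM}/n\to\Delta_m^2>0$, while each simulated statistic has mean $1/6$. Hence $\Pr(B_+=0)\to1$. □

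The next result replaces Assumption B.1 by a sequential condition.

**Corollary B.5** (Drift and adaptive routing)**.** *Let the laws $P_i,Q_i$ at probe $i$ depend arbitrarily on that probe and the earlier history. Given this information, suppose that the completions are independent and the feature is fresh. Put $c_\alpha=\sqrt{(n/2)\log(1/\alpha)}$, and reject when $\sum_iT_i\ge n/3+c_\alpha$. If $P_i=Q_i$ for all $i$, the rejection probability is at most $\alpha$. For every provider and every $\alpha'\in(0,1)$,*

$$\Pr\Big(\text{no rejection and }\sum_{i=1}^nd^2(P_i,Q_i)\ge32(c_\alpha+c_{\alpha'})\Big)\le\alpha'. \tag{10}$$

*Proof.* Let $\theta_i$ be the mean of $T_i$ given the probe and the history. Theorem B.3 gives $\theta_i\ge1/3+d^2(P_i,Q_i)/32$, and $\theta_i=1/3$ under the null. Since $T_i\in[0,1]$, the Azuma–Hoeffding inequality bounds each tail of $\sum_i(T_i-\theta_i)$ at distance $c$ by $e^{-2c^2/n}$. The upper tail gives validity. The event in Eq. (10) forces this sum below $-c_{\alpha'}$. □

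### B.3 Rank Statistics That Detect Every Alternative

Dots denote derivatives in $t$. Stieltjes integrals are taken over the score variable.

**Lemma B.6** (Curvature identity)**.** *Let $F_t$, for $t$ in an interval, be random CDFs on $[0,1]$ with $F_t(0)=0$ and $F_t(1)=1$. Suppose they are polynomials in $t$ of bounded degree with uniformly Lipschitz coefficients. If a polynomial $p$ satisfies $\mathbb E\int p(F_t)\,d\dot F_t=0$ for all $t$, then*

$$\mathbb E\int p(F_t)\,d\ddot F_t=\frac12\,\mathbb E\int p''(F_t)\,\dot F_t^2\,dF_t. \tag{11}$$

*Proof.* Differentiating the hypothesis shows that the left side equals $-\frac12\mathbb E\int p'(F_t)\,d(\dot F_t^2)$. Integrate by parts, using $\dot F_t(0)=\dot F_t(1)=0$. □

TRIO cancels the first-order effect for $p(u)=u^2$. The next theorem cancels it for all polynomials of degree at most $m$ at once, still with two completions.

**Theorem B.7** (Every alternative as a mean-preserving spread)**.** *Fix $m\ge2$, a sign feature, and a nonempty open interval $I\subset(0,1)$. There are a score with $K=2$ and constants $c,C>0$ with the following property. For all $P,Q$, there is a nonnegative measure $\mu$ on $I$ such that*

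$$\mathbb Ev_N-\bar v=\int_Ip_v''\,d\mu\quad\text{for all }v,\qquad c\,d^2(P,Q)\le\mu(I)\le C\,d^2(P,Q). \tag{12}$$

*Proof.* We define a family of component scores, show that their first-order effects can be cancelled, and compute the remainder.

*Step 1: components.* A *profile* is a pair $(\beta,\gamma)$ of smooth functions, compactly supported in $(0,1)$, with $|\beta'|+|\gamma'|\le1/2$. A *component* consists of a profile and a window $[u,u+w]\subset I$ with $w>0$. Write $z=(x-u)/w$. Given the signs $\varepsilon_i=h(Y_i)$, the component uses private noise to draw a score from the CDF

$$x\longmapsto x+w\beta(z)\frac{\varepsilon_1+\varepsilon_2}2+w\gamma(z)\,\varepsilon_1\varepsilon_2,\qquad x\in[0,1].$$

Its density is at least $1/2$. If the signs have mean $t\in[-1,1]$, the score has CDF

$$F_t(x)=x+w\beta(z)\,t+w\gamma(z)\,t^2.$$

For $1\le j\le m$, the binomial theorem gives

$$\lambda_j(t):=\int F_t^j\,d\dot F_t=\sum_{k=1}^j\binom jku^{j-k}w^{k+1}\Lambda_k(t), \tag{13}$$

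where

$$\Lambda_k(t):=\int_0^1(z+\beta t+\gamma t^2)^k(\beta'+2\gamma't)\,dz.$$

The term $k=0$ is absent because $\Lambda_0=0$. The coefficient of $t^{2k+1}$ in $\Lambda_k$ is $2\int\gamma^k\gamma'=0$. Expanding and integrating by parts gives the next two coefficients:

$$[t^{2k}]\Lambda_k=\int\big(\gamma^k\beta'+2\beta(\gamma^k)'\big)=\int\beta(\gamma^k)', \tag{14}$$

$$\begin{aligned}[t^{2k-1}]\Lambda_k&=\int\big(k\gamma^{k-1}\beta\beta'+k\beta^2(\gamma^{k-1})'+2z(\gamma^k)'\big)\\&=\frac k2\int\beta^2(\gamma^{k-1})'-2\int\gamma^k.\end{aligned} \tag{15}$$

Let $\Pi_\ell$ denote the polynomials of degree at most $\ell$. Each component thus has a *drift vector* $\lambda=(\lambda_1,\dots,\lambda_m)$ in the finite-dimensional space $\mathcal V=\bigoplus_{j=1}^m\Pi_{2j}$.

*Step 2: finite nonnegative combinations of drift vectors fill $\mathcal V$.* A proper convex cone in finite dimension lies in a closed half-space through the origin. If the claim fails, there are therefore linear functionals $L_j$ on $\Pi_{2j}$, not all zero, with $\sum_jL_j(\lambda_j)\ge0$ for every component. By Eq. (13),

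$$\sum_{k=1}^mw^{k+1}M_{k,u}(\Lambda_k)\ge0,\qquad M_{k,u}:=\sum_{j=k}^m\binom jku^{j-k}L_j\big|_{\Pi_{2k}}. \tag{16}$$

We prove by induction on $k$ that $L_j$ vanishes on $\Pi_{2k}$ for all $j\ge k$. Taking $j=k$ then gives a contradiction.

Assume the statement for all smaller indices. Then $M_{i,u}=0$ for $i<k$. Fix $u\in I$ and write $M=M_{k,u}$. Dividing Eq. (16) by $w^{k+1}$ and letting $w\downarrow0$ gives

$$M(\Lambda_k)\ge0\quad\text{for every profile.} \tag{17}$$

For $k=1$,

$$\Lambda_1=-\int\beta-2t\int\gamma+t^2\int\beta\gamma'.$$

The profiles $(\pm\beta,0)$ force $M(1)=0$, and the profiles $(0,\pm\gamma)$ force $M(t)=0$. The profiles $(\pm\beta,\gamma)$ with $\int\beta\gamma'\ne0$ then force $M(t^2)=0$.

For $k\ge2$, the induction hypothesis shows that $M$ vanishes on $\Pi_{2k-2}$. Choose a profile in which $\beta\ge0$ is nonzero and is supported where $\gamma>0$ and $\gamma'>0$. Both $\int\beta^2(\gamma^{k-1})'$ and $\int\beta(\gamma^k)'$ are positive. Reflecting the profile by $z\mapsto1-z$ negates both. Replacing $\gamma$ by $\eta\gamma$ and using Eqs. (14)–(15),

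$$M(\Lambda_k)=\eta^{k-1}\,\frac k2\,M(t^{2k-1})\int\beta^2(\gamma^{k-1})'+O(\eta^k)\qquad(\eta\downarrow0).$$

Applying Eq. (17) to this profile and its reflection gives $M(t^{2k-1})=0$. What remains is $M(\Lambda_k)=M(t^{2k})\int\beta(\gamma^k)'$, so the same two profiles give $M(t^{2k})=0$.

In both cases $M_{k,u}=0$ for every $u\in I$. Since $M_{k,u}$ is a polynomial in $u$, all its coefficients vanish. This completes the induction.

*Step 3: the score.* Fix a base component with profile $(\beta_0,0)$, where $\beta_0\not\equiv0$. By Step 2, the negative of its drift is a finite nonnegative combination of drifts. Normalizing gives a distribution on finitely many components with zero mean drift and positive mass on the base component. Let the shared seed consist of $h$ and an independent component drawn from this distribution.

Condition on $h$, and put $t=Ph$, $s=Qh$, and $p=p_v$. Because $F_t$ is quadratic in $t$,

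$$F_s-F_t=(s-t)\dot F_t+\tfrac12(s-t)^2\ddot F_t.$$

Zero mean drift gives $\mathbb E\int p(F_t)\,d\dot F_t=0$ for every $t$. Lemmas B.2 and B.6 now yield

$$\mathbb E[v_N\mid h]-\bar v=\mathbb E\int p(F_t)\,d(F_s-F_t)=\frac{(s-t)^2}4\,\mathbb E\int p''(F_t)\dot F_t^2\,dF_t,$$

where the last two expectations are over the component. Averaging over $h$ gives the identity in Eq. (12) with

$$\mu(dq)=\tfrac14\,\mathbb E\big[(s-t)^2\,\dot F_t(F_t^{-1}(q))^2\big]\,dq.$$

Each $F_t$ maps its window onto itself, and $\dot F_t$ vanishes outside that window. Hence $\mu$ is supported in $I$. The upper bound on its mass follows because $\dot F_t$ is bounded. For the base component, $\int\dot F_t^2\,dF_t\ge\frac12w^3\int\beta_0^2$ for all $t$, which gives the lower bound. □

The Bernstein coefficients of $p_v''$ are $m(m-1)$ times the second differences of $v$. With a separating feature, this score therefore keeps $\mathbb EN=m/2$ and strictly increases the mean of every convex, nonaffine function of $N$ whenever $P\ne Q$.

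**Theorem B.8** (Characterization)**.** *For $m\ge1$ and $v\in\mathbb R^{m+1}$, the following are equivalent:*

1. *For some $K$, a score satisfies $\mathbb Ev_N>\bar v$ for all $P\ne Q$.*
2. *Such a score exists with $K=2$.*
3. *The polynomial $p_v$ is not concave on $[0,1]$.*

*Proof.* If (3) holds, then $m\ge2$ and $p_v''>0$ on an open interval $I\subset(0,1)$. Theorem B.7 with a separating feature gives (2), which implies (1).

Suppose that (1) holds and $p=p_v$ is concave. If $p$ is affine, Lemma B.2 shows that exchanging $P$ and $Q$ negates $\mathbb Ev_N-\bar v$, a contradiction. We may therefore assume that $p''<0$ on $[0,1]$ outside a finite set.

Restrict attention to the laws $P_t=(1-t)\delta_{y_0}+t\delta_{y_1}$ for two distinct responses. We first reduce to scores with bounded densities. Fix the seed. Let $G_j$ be the law of the marked score given that exactly $j$ completions equal $y_1$, with all arrangements equally likely. Let $\bar G$ be the average of $G_0,\dots,G_K$.

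Replace each marked score by the $\bar G$-mass below it. This map is nondecreasing and sends $\bar G$ to the uniform law. It sends $G_j$ to a law with density $g_j$, where $\sum_jg_j=K+1$. Ties have probability zero, so ranks are preserved almost surely. Under $P_t$, the new score has a CDF $F_t$ with density

$$\sum_{j=0}^K\binom Kjt^j(1-t)^{K-j}g_j,$$

which is positive for $0<t<1$.

The polynomial $\Phi(t,s)=\mathbb E\int p(F_t)\,dF_s-\bar v$ is nonnegative on $[0,1]^2$ and vanishes on the diagonal. Thus $\partial_s\Phi(t,t)=0$ and $\partial_s^2\Phi(t,t)\ge0$ for $0<t<1$. Lemma B.6 gives

$$\mathbb E\int p''(F_t)\,\dot F_t^2\,dF_t\ge0.$$

Since $p''<0$ almost everywhere and the density is positive, $\dot F_t(x)=0$ for almost every seed, $t$, and $x$. By continuity, $F_t$ almost surely does not depend on $t$. Hence $\Phi\equiv0$, contradicting (1). □

Table 2 follows by taking $p_v$ proportional to $\pm u$ or $\pm u^j(1-u)^{m-j}$. For $m\ge3$ and $0<j<m$, the polynomial $u^j(1-u)^{m-j}$ is positive inside $[0,1]$ and vanishes at both endpoints, at one of them to order at least two. It is therefore neither convex nor concave.

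### B.4 Necessary and Sufficient Resources

**Proposition B.9** (Private noise suffices)**.** *There is a score with $K=2$ and no shared seed that is complete for every $m\ge2$.*

*Proof.* Enumerate $\mathcal Y=\{y_1,y_2,\dots\}$. Let $h_k$ equal $1$ at $y_k$ and $-1$ elsewhere. Each block privately draws an index $k\ge1$ with probability $2^{-k}$ and two independent fair signs $\sigma,\tau$. Its score is

$$S=10k\tau+\sigma\big(2+f_{\sigma h_k}(Y_1,Y_2)\big).$$

The pairs $(k,\tau)$ occupy disjoint score ranges, arranged symmetrically about zero. Each has mass $w_k=2^{-k-1}$ under every endpoint, and $\sigma$ selects its upper or lower half. Given the target's $(k,\sigma,\tau)$, the variable $2W-1$ therefore has the law of

$$\tau c_k+\sigma w_kW_{\sigma h_k}.$$

Here $c_k$ does not depend on the endpoints, and $W_h$ is the quantile in Eq. (7) for the fixed score $f_h$. On squaring, the cross term vanishes after averaging over $\tau$. Apply Eq. (8) to the feature $\sigma h_k$, and identify the constant term by setting $Q=P$. This gives

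$$\mathbb E(2W-1)^2\ge\frac13+\frac18\sum_{k\ge1}2^{-k}w_k^2\,\big(P(y_k)-Q(y_k)\big)^2.$$

By Lemma B.2, the left side equals $\mathbb Ev_N$ for a fixed $v$ with $\bar v=1/3$. Averaging over probes proves completeness. □

**Proposition B.10** (Three obstructions)**.** *Fix a score at one probe.*

1. *If $K=1$, then for every $\epsilon>0$ there are $P,Q$ at total variation distance at least $1-\epsilon$ with $r(P,Q)$ uniform.*
2. *If $m=1$, there are $P,Q$ with disjoint supports and $r(P,Q)$ uniform.*
3. *If the score is deterministic, fix any three responses. There are at most $m+1$ pairs $(P_i,Q_i)$ on these responses, each with disjoint supports, such that a convex combination of the $r(P_i,Q_i)$ is uniform.*

*Proof.* For part 1, let $P$ be uniform on $J$ responses. Since $r(P,Q)$ is affine in $Q$, the uniform law $r(P,P)$ is a convex combination of the points $r(P,\delta_y)$. By Carathéodory's theorem, $m+1$ of these points suffice. Their weights define a law $Q$ at distance at least $1-(m+1)/J$ from $P$. Take $J$ large.

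For part 2, interpolate linearly along the pairs

$$(\delta_{y_1},\delta_{y_2})\to(\delta_{y_3},\delta_{y_2})\to(\delta_{y_3},\delta_{y_1})\to(\delta_{y_2},\delta_{y_1}).$$

Every pair on this path has disjoint supports. By Lemma B.2, the continuous function $\Pr(N=1)-1/2$ takes opposite values at the two ends. It therefore vanishes somewhere.

For part 3, label the responses so that the scores $s_i=f(y_i,\dots,y_i)$ satisfy $s_1\le s_2\le s_3$. If two are equal, the corresponding point masses already give a uniform rank. Otherwise, take

$$Q=\delta_{y_2},\qquad P_t=(1-t)\delta_{y_3}+t\delta_{y_1}.$$

Then $W$ is uniform on $[u_-(t),u_+(t)]$, where $u_-(t)=\Pr_{P_t}(S<s_2)$ and $u_+(t)=\Pr_{P_t}(S\le s_2)$. Both functions are continuous, equal $0$ at $t=0$, and equal $1$ at $t=1$.

Suppose that the uniform rank law lies outside the compact convex hull of $\{r(P_t,Q):0\le t\le1\}$. Strict separation and Lemma B.2 give a polynomial $p$ with $\int_0^1p=0$ and $\mathbb E_{P_t,Q}\,p(W)>0$ for all $t$. Put $\Psi(u)=\int_0^up$.

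Taking $t=0$ gives $p(0)>0$. Since $\Psi(0)=\Psi(1)=0$, the function $\Psi$ attains its maximum on $[0,1]$ at an interior point $u^*$, where $p(u^*)=0$. Choose $t$ with $u_-(t)=u^*$. If $u_+(t)=u^*$, then $\mathbb Ep(W)=0$. Otherwise,

$$\mathbb Ep(W)=\frac{\Psi(u_+(t))-\Psi(u^*)}{u_+(t)-u^*}\le0.$$

Both cases contradict the choice of $p$. The uniform law thus lies in the convex hull, and Carathéodory's theorem bounds the number of pairs. □

**Theorem B.11** (Exact threshold)**.** *A complete score exists if and only if $K\ge2$ and $m\ge2$. In that case, one exists with a shared seed alone, and one exists with private noise alone. For every $K$ and $m$, every deterministic score has a blind spot in which $P_x$ and $Q_x$ have disjoint supports at every probe.*

*Proof.* Theorem B.3 and Proposition B.9 give existence, with any additional completions ignored. Parts 1 and 2 of Proposition B.10 give blind spots at a single probe when $K=1$ or $m=1$.

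Now let $(f_x)$ be deterministic and fix three responses. Their $3^K$ blocks admit only finitely many weak orders. Since $\mathcal X$ is infinite, some $m+1$ probes induce the same weak order, and hence the same rank laws on these responses. Assign the pairs from part 3 of Proposition B.10 to distinct probes among these, and use the convex weights as $\xi$. □

The deterministic obstruction also applies when the auditor fixes $\xi$. Independently at each $x$, draw one of the pairs from Proposition B.10(3) for $f_x$, using its convex weight. Averaged over these draws, the ranks at distinct probes are i.i.d. uniform. Hence, for any level-$\alpha$ uniformity test on $n$ probes, some pair of endpoints with disjoint outputs at every probe is rejected with probability at most

$$\alpha+\binom n2\sum_x\xi(x)^2. \tag{18}$$

The second term bounds the probability that a probe repeats.

**Scope of the guarantees.** Completeness concerns the population rank law on the support of $\xi$. A finite audit that does not reject does not prove equality. Its power depends on $D$, which can be small for diffuse response laws even when their total variation distance is large. Independence within a block cannot be dropped: if the target may choose any joint law for its block, the argument of Proposition B.10(1), applied to $\mathcal Y^K$, defeats every score.
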